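# Moment Matching for Residual Networks of Any Width: Sharp Error and a Third-Order Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of layer-by-layer propagation of a Gaussian $\mathcal N(\mu,\Sigma)$ through a deep (residual) network with smooth activations. Kuang and Lin proved that Gaussian moment matching has error $O(\lambda^{-4})$ in a smooth fourth-order distance when $\Sigma=O(\lambda^{-2})$, with a constant that depends on the size of the network. We determine its worst-case error up to constants free of width and depth. For $q$ outputs it is $\sum_{i\le q}s_i^2+\|\Sigma^2\|_F$, where $s_1\ge s_2\ge\cdots$ are the eigenvalues of $\Sigma$. No Gaussian approximation can improve the exponent of $\lambda$. We then give a closed-form non-Gaussian method, also cubic in the width, whose error for fixed $q$ is $O(\|\Sigma^3\|_F)$ in the same distance. More generally, we attain error $O(\|\Sigma^m\|_F)$ in the smooth distance of order $2m$, at a cost that grows as the power $\lfloor m/2\rfloor+2$ of the width. The weights are arbitrary, subject to spectral-norm bounds.

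## 1 Introduction

How wide can a network be before Gaussian moment matching loses its accuracy, and can a method of comparable cost do better? Moment matching replaces each hidden layer by the Gaussian with the same mean and covariance. It is a standard deterministic substitute for Monte Carlo in robustness analysis and variational inference (Frey and Hinton, 1999; Wright et al., 2024).

Kuang and Lin (2026) computed the layer moments in closed form and proved that the method is of second order in the input covariance (their Theorems 4.1 and 4.2). Their proof controls a Taylor remainder by the fourth moment of a whole layer. For $n$ neurons of variance $\lambda^{-2}$, that moment is of order $n^2\lambda^{-4}$, so the estimate is informative only when the entire noise vector is short.

Two tasks remain: (i) find the true error of moment matching on large networks, and (ii) go beyond second order without losing control of the width. We carry out both.

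| Method | Guarantee | Dependence of cost on $n$ |
|---|---|---|
| moment matching (Kuang and Lin, 2026) | $d_4\le C(n)\,\lambda^{-4}$ | $n^3$ |
| moment matching (Theorems 4.3, 4.4) | $d_3\le C\sqrt n\,\lambda^{-4}$, **sharp** | $n^3$ |
| third order (Theorem 4.5) | $d_4\le C\sqrt n\,\lambda^{-6}$ | $n^3$ |
| order $m$ (Theorem 4.6) | $d_{2m}\le C\sqrt n\,\lambda^{-2m}$ | $n^{\lfloor m/2\rfloor+2}$ |

*Table 1: Guarantees for $\Sigma=\lambda^{-2}I_n$, $\lambda\ge1$, and a fixed number of outputs. The distances $d_p$ are defined in §4 and decrease with $p$.*

**Contribution.** For the unchanged moment-matching algorithm we prove matching upper and lower bounds in terms of the spectrum of $\Sigma$, which settles (i). The upper bound uses a stronger distance and one derivative fewer than the earlier theorem, and it holds for every $\Sigma$. For (ii), we expand each layer about a running estimate of its mean. Both analyses rest on one singular-value inequality for graphs of matrices.

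**Related work.** For one fixed network, high order in $\lambda$ alone is classical: one can expand the network in a Taylor series or use a cubature rule of high degree. Easley and Berry (2021) develop a higher-order unscented transform. The difficulty is uniformity in the width, and Example 1 shows that Taylor expansions of every fixed order lack it. Figueiredo et al. (2025) obtain Wasserstein guarantees by discretizing the distribution.

The closest higher-order algorithm is the cumulant propagation of Wu et al. (2026). Their factorized third-cumulant method has the same cost, $O(\ell^2n^3)$ at depth $\ell$, as our third-order method. Their theorems concern the output mean for polynomial activations and unit input variance, on average over random weights. Ours concern the output law for small input variance and hold for every admissible choice of weights. Neither implies the other.

Several of our tools are borrowed. Gaussian interpolation with repeated integration by parts comes from the Malliavin–Stein method (Chatterjee, 2009; Nourdin and Peccati, 2012). Expanding about the mean to remove "tadpole" diagrams is a standard device of field theory. Representing skewness by a quadratic function of a Gaussian goes back to Cornish and Fisher. Our graph inequality is deduced from the operator-norm bound of Mingo and Speicher (2012).

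**Roadmap.** §2 defines the methods, and §3 gives examples that delimit what is possible. §4 states the error bounds, and §5 applies them to wide and deep networks. The proofs are completed in the appendices.

## 2 Closed-form expressions for higher-order propagation

A network is a composition $f=g_\ell\circ\cdots\circ g_1$ of layers
$$g_k(x)=\sigma_k(A_kx+b_k)+C_kx+c_k,$$
where $\sigma_k:\mathbb R\to\mathbb R$ acts elementwise. Let $n$ be the largest dimension of a layer, input included, and let $q$ be the output dimension.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\odot$ for the elementwise product. The diagonal of a matrix $T$ is $\operatorname{diag}T$, and $\operatorname{Diag}w$ is the diagonal matrix with entries $w$. The singular values of $T$ are $s_1(T)\ge s_2(T)\ge\cdots$, padded with zeros, and $s_i=s_i(\Sigma)$.

**Definition 2.1.** Let $p\ge2$ and $K\ge1$. A network is *$(p,K)$-regular* if every $\sigma_k$ is $C^p$ and the numbers
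$$L_k=\sup_x\|Dg_k(x)\|,\qquad \eta_k=\max_{2\le r\le p}\|A_k\|^r\sup|\sigma_k^{(r)}|$$
satisfy $L_jL_{j+1}\cdots L_k\le K$ for all $j\le k$, and $\sum_k\eta_k\le K$.

Every probit, GeLU or sine network is $(p,K)$-regular for some $K$. The first $k$ layers of a regular network form a regular network, so all results also apply to hidden layers.

**Problem 1.** Given $X\sim\mathcal N(\mu,\Sigma)$, approximate the law of $Y_{\rm true}=f(X)$ with an error bound that is uniform over $(p,K)$-regular networks.

The moment-matching approximation is $Y_{\rm ana}=Y_\ell$, where $Y_0=X$ and $Y_k$ is Gaussian with the mean and covariance of $g_k(Y_{k-1})$.

### 2.1 The method of order $m$

**Definition 2.2.** Fix $m\ge2$. Set $y_0=\mu$, $U_{0,1}=X-\mu$, and $U_{0,j}=0$ for $2\le j<2m$. For $k\ge1$ and $0\le j<2m$, let $G_{k,j}$ be the coefficient of $t^j$ in the Taylor expansion at $t=0$ of
$$g_k\Big(y_{k-1}+\sum_{i=1}^{2m-1}t^iU_{k-1,i}\Big).$$
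Set
$$y_k=\sum_{j=0}^{2m-1}\mathbb EG_{k,j},\qquad U_{k,j}=G_{k,j}-\mathbb EG_{k,j},\qquad \widehat Y_k=y_k+\sum_{j=1}^{2m-1}U_{k,j}.$$
The *propagated moments* are
$$M_r=\sum_{\substack{j_1,\dots,j_r\ge1\\ j_1+\dots+j_r\le 2m-2}}\mathbb E\,[U_{\ell,j_1}\otimes\cdots\otimes U_{\ell,j_r}],\qquad 1\le r\le 2m.$$

To make the recursion explicit, put
$$J_k=Dg_k(y_{k-1}),\qquad w_{k,r}=\frac{\sigma_k^{(r)}(A_ky_{k-1}+b_k)}{r!},\qquad V_{k,j}=A_kU_{k-1,j}.$$
Then $G_{k,0}=g_k(y_{k-1})$, and for $j\ge1$,
$$G_{k,j}=J_kU_{k-1,j}+\sum_{r=2}^{j}\ \sum_{j_1+\dots+j_r=j}w_{k,r}\odot V_{k,j_1}\odot\cdots\odot V_{k,j_r}.\tag{1}$$
By induction, $U_{k,j}$ is a centered polynomial in $X-\mu$ of degree at most $j$, with the parity of $j$. The algorithm does not list the coefficients of these polynomials. It computes only the vectors $y_k$ and the tensors $M_r$ (Appendix C.5).

To turn the moments into a probability distribution, define the misfit of a random vector $W$ in $\mathbb R^q$ by
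$$\Psi(W)=\sum_{r=1}^{2m}\|\mathbb EW^{\otimes r}-M_r\|_F.$$
Among laws with at most $\binom{q+2m}{q}$ atoms, choose one whose misfit is within $\|\Sigma^m\|_F$ of the infimum, and set $Y_{[m]}=y_\ell+W$. The size of this fitting problem depends only on $q$ and $m$.

### 2.2 The third-order method $Y_{\rm third}$

For $m=3$ everything is explicit and no fitting is needed. Write $X=\mu+P_0\xi$, with $\xi$ standard Gaussian and $P_0P_0^\top=\Sigma$. For $k\ge1$, define
$$P_k=J_kP_{k-1},\qquad B_k=A_kP_{k-1},\qquad N_{jk}=B_jB_k^\top,\qquad \nu_k=\operatorname{diag}N_{kk},$$
$$T_{kk}=\operatorname{Diag}w_{k,2},\qquad T_{kj}=J_kT_{k-1,j}\quad(1\le j<k),\qquad \Omega_k=2\sum_{j<k}T_{k-1,j}N_{jk}^{\odot2}.$$

**Lemma 2.3.** Let $m=3$, $Q_k=\operatorname{Cov}U_{k,2}$ and $R_k=\mathbb E[U_{k,3}\xi^\top]$. Then $Q_0=0$, $R_0=0$, and
$$\begin{aligned}
y_k={}&g_k(y_{k-1})+w_{k,2}\odot\operatorname{diag}\big(N_{kk}+A_kQ_{k-1}A_k^\top+2A_kR_{k-1}B_k^\top\big)\\
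&+3w_{k,3}\odot\operatorname{diag}(A_k\Omega_k)+3w_{k,4}\odot\nu_k^{\odot2},\\
Q_k={}&J_kQ_{k-1}J_k^\top+J_k\Omega_kT_{kk}+(J_k\Omega_kT_{kk})^\top+2T_{kk}N_{kk}^{\odot2}T_{kk},\\
R_k={}&J_kR_{k-1}+4T_{kk}\sum_{j<k}\big((A_kT_{k-1,j})\odot N_{kj}\big)B_j+3\operatorname{Diag}(w_{k,3}\odot\nu_k)B_k.
\end{aligned}$$

The derivation is in Appendix B. Let $\Pi$ be the orthogonal projection onto the row space of $P_\ell$, and let
$$W^\circ=\mathbb E[U_{\ell,2}\mid\Pi\xi]=\sum_{j=1}^{\ell}T_{\ell j}\big[(B_j\Pi\xi)^{\odot2}-\operatorname{diag}(B_j\Pi B_j^\top)\big].$$
By the law of total covariance, $Q_\ell-\operatorname{Cov}W^\circ$ is positive semidefinite.

**Definition 2.4.** With $\gamma\sim\mathcal N(0,Q_\ell-\operatorname{Cov}W^\circ)$ independent of $\xi$, set
$$Y_{\rm third}=y_\ell+(P_\ell+R_\ell)\xi+W^\circ+\gamma.$$

This is a quadratic polynomial in at most $3q$ independent standard Gaussians, whatever the size of the network.

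## 3 Explicit examples

The first example shows why the center of expansion must be updated at every layer.

**Example 1 (for whole-network expansions).** Consider the $(p,2)$-regular sine network
$$f(x)=\sin\Big(n^{-1/2}\sum_{i=1}^n(1-\cos x_i)\Big),\qquad X\sim\mathcal N(0,sI_n),\quad s=2\theta/\sqrt n.$$
As $n\to\infty$, the argument of the sine has mean tending to $\theta$ and variance tending to $0$. Hence $\mathbb Ef(X)\to\sin\theta$. Linearization returns $0$. A sigma-point rule with nonnegative weights and nodes on the coordinate axes returns $O(n^{-1/2})$.

Higher Taylor order does not help. We have
$$\mathbb Ef(X)=\operatorname{Im}\exp\big(n\log\mathbb Ee^{\mathrm i(1-\cos X_1)/\sqrt n}\big).$$
As a formal series in $s$, the exponent is $\mathrm i\sqrt n\,s/2+\sum_{j\ge2}O(\sqrt n)s^j$. So the Taylor polynomial of $\mathbb Ef(X)$ in $s$ of any fixed degree tends to the corresponding Taylor polynomial of $\sin\theta$. At $\theta=1$ its error does not tend to zero. In contrast, our bound is $\|\Sigma^m\|_F=O(n^{-(m-1)/2})$.

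The second example shows why a third-order method cannot return a Gaussian.

**Example 2 (for every Gaussian approximation).** Let $X\sim\mathcal N(0,s)$ and let $F=X-\cos X+e^{-s/2}$, a residual sine neuron. Since $\mathbb EX^2\cos X=(s-s^2)e^{-s/2}$, as $s\to0$ we have
$$\mathbb EF=0,\quad \mathbb EF^3=3s^2+O(s^3),\quad \mathbb E|F|^r=O(s^{r/2}),\quad \mathbb E\sin F=-\tfrac12s^2+O(s^{5/2}).\tag{2}$$
Every Gaussian $G$ satisfies $|\mathbb E\sin G|\le|\mathbb EG|$. Therefore one of the test functions $y$ and $\sin y$ separates $F$ from $G$ by at least $\frac12|\mathbb E\sin F|=(\frac14+o(1))s^2$.

## 4 Sharp and higher-order accuracy

**Definition 4.1 (Smooth distances).** For random vectors $U,V$ in $\mathbb R^q$, let
$$d_p(U,V)=\sup\Big\{|\mathbb Eh(U)-\mathbb Eh(V)|:\ h\in C^p,\ \max_{1\le j\le p}\sup_x\|D^jh(x)\|\le1\Big\}.$$
Here $\|D^jh(x)\|$ is the supremum of the multilinear form over unit vectors.

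The distance used by Kuang and Lin is $d_4$. We have $d_1\ge d_2\ge\cdots$, and $d_1$ is the Wasserstein distance. The symbol $\lesssim$ hides a constant depending only on $K$ and, where it occurs, $m$. The constant in $\lesssim_q$ may also depend on $q$.

**Theorem 4.2 (Single-layer error).** Let $g(x)=\sigma(Ax+b)+Cx+c$ be Lipschitz, with $\sigma\in C^2$ and $|\sigma''|\le\eta$. Let $a_i^\top$ be the rows of $A$. Let $Z\sim\mathcal N(\mu,\Sigma)$, and let $G$ be Gaussian with the mean and covariance of $g(Z)$. If $H\in C^3$ has bounded derivatives of orders $1,2,3$, then
$$|\mathbb EH(g(Z))-\mathbb EH(G)|\le\frac12\sup\Big|\sum_iw_i\,D^3H(y)\big[e_i,\,J\Sigma a_i,\,J'\Sigma a_i\big]\Big|.$$
The supremum is over all $y$, all $w$ with $\|w\|_\infty\le\eta$, and all values $J,J'$ of $Dg$.

This bound has a single sum over neurons and no remainder. Taking $H$ to be the rest of the network followed by a test function leads to the quantity
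$$\mathcal E_q(\Sigma)=\sum_{i\le q}s_i^2+\|\Sigma^2\|_F.$$

**Theorem 4.3 (Recursive error bound).** For every $(3,K)$-regular network and every $\mu,\Sigma$,
$$d_3(Y_{\rm true},Y_{\rm ana})\lesssim\mathcal E_q(\Sigma).$$

Since $d_4\le d_3$, this contains the recursive bound of Kuang and Lin. It cannot be improved for any small covariance, even with smoother test functions.

**Theorem 4.4 (Sharpness).** There is an absolute constant $\kappa_0>0$, and for each $p\ge2$ a constant $\kappa_p>0$, with the following property. For all $q,\mu,\Sigma$ with $\mathcal E_q(\Sigma)\le\kappa_0$, some $(p,2)$-regular sine network with at most three layers and $q$ outputs satisfies
$$d_p(Y_{\rm true},Y_{\rm ana})\ge\kappa_p\,\mathcal E_q(\Sigma).$$

The methods of §2 go past this barrier. In operation counts, a square root or an evaluation of some $\sigma_k^{(r)}$ counts as one operation.

**Theorem 4.5 (Third-order accuracy at cubic cost).** For every $(6,K)$-regular network and $\|\Sigma\|\le1$,
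$$d_4(Y_{\rm true},Y_{\rm third})\lesssim_q\|\Sigma^3\|_F.$$
The coefficients of $Y_{\rm third}$ are computed in $O_q(\ell^2n^3)$ operations.

**Theorem 4.6 (Accuracy of every order).** Let $m\ge2$. For every $(2m,K)$-regular network and $\|\Sigma\|\le1$,

1. $\big(\mathbb E\|Y_{\rm true}-\widehat Y_\ell\|^2\big)^{1/2}\lesssim\|\Sigma^m\|_F$;
2. $\|\mathbb EY_{\rm true}-y_\ell\|+\|\operatorname{Cov}Y_{\rm true}-M_2\|_F\lesssim\|\Sigma^m\|_F$;
3. $d_{2m}(Y_{\rm true},Y_{[m]})\lesssim_q\|\Sigma^m\|_F$.

The vector $y_\ell$ and the tensors $M_r$ are computed in $O_{m,q}(\ell^{2m-2}n^{\lfloor m/2\rfloor+2})$ operations.

The proofs are in Appendix C, and they share one mechanism. Each error term is a sum over neuron indices described by a graph. A bridge in that graph can cost a power of the width, as it does in Example 1. Centering every layer cancels exactly the graphs with a bridge, and the others obey a dimension-free trace inequality.

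## 5 Examples and applications

### 5.1 Wide networks

Fix the depth, the number of outputs, and a probit, GeLU or sine activation. Any bound on the spectral norms of the weights then gives a $K$ independent of the width. This covers, with high probability, square matrices with independent $\mathcal N(0,2/n)$ entries. It also covers all trained weights within a bounded spectral distance of them.

Let $\Sigma=\lambda^{-2}I_n$. The error of moment matching tends to zero once $\lambda\gg n^{1/8}$, and by Theorem 4.4 the exponent $1/8$ is exact. A fourth-moment remainder requires $\lambda\gg n^{1/2}$. The third-order method requires only $\lambda\gg n^{1/12}$.

More generally, fix $\alpha,\beta>0$ and suppose that $\lambda\ge n^\alpha$. Any $m\ge\max\{2,(2\beta+1)/(4\alpha)\}$ gives the output mean and covariance to within $O(n^{-\beta})$ in polynomially many operations. The input noise may have length of order $n^{1/2-\alpha}$.

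### 5.2 Deep residual networks

Let $g_k(x)=x+\ell^{-1}\sigma(A_kx+b_k)$, with one of the same activations and $\|A_k\|\le a$. Then $L_k\le1+a\|\sigma'\|_\infty/\ell$ and $\eta_k=O(1/\ell)$. All the upper bounds on the error are therefore uniform in depth as well as width.

## 6 Limitations

The results are theoretical, and we report no experiments. For networks without residual scaling, $K$ may grow exponentially with depth. We do not track the dependence of the constants on $m$, and we do not claim that the cost exponent $\lfloor m/2\rfloor+2$ is optimal.

Some smoothness is necessary. The network $\operatorname{ReLU}(-\operatorname{ReLU}(x))$ vanishes identically. For $X\sim\mathcal N(0,\lambda^{-2})$, homogeneity shows that $\mathbb EY_{\rm ana}$ is a positive multiple of $\lambda^{-1}$.

## 7 Novelty and significance

The second-order theorem for moment matching is an asymptotic statement about one network. Theorems 4.3 and 4.4 replace it by the worst-case error, up to constants, over networks of all sizes. Theorem 4.5 improves the rate from $\lambda^{-4}$ to $\lambda^{-6}$ in the same distance and with the same dependence of cost on width. Theorem 4.6 reaches every order while the dimension enters only through one Frobenius norm.

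# Supplementary Material

## A Preliminaries: Gaussian integrals and graphs of matrices

We use three standard facts (Janson, 1997; Nourdin and Peccati, 2012).

**Covariance identity.** Let $Z\sim\mathcal N(\mu,\Sigma)$. Write $z^\rho=\mu+\rho(z-\mu)+\sqrt{1-\rho^2}\,\zeta$, where $\zeta\sim\mathcal N(0,\Sigma)$ is a fresh independent variable. For $C^1$ functions $u,v$ with bounded gradients,
$$\operatorname{Cov}(u(Z),v(Z))=\int_0^1\mathbb E\big[\nabla u(Z)^\top\Sigma\,\nabla v(Z^\rho)\big]\,d\rho.\tag{3}$$

**Wick's formula.** The expectation of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the paired covariances.

**Hypercontractivity.** A polynomial $P$ of degree at most $j$ in a Gaussian vector satisfies $\|P\|_{L^p}\le C_{j,p}\|P\|_{L^2}$ for $2\le p<\infty$, in any dimension.

A *graph of matrices* is a finite multigraph, with loops allowed. Each vertex $v$ has a dimension $n_v$, and each edge $e=(u,v)$ carries an $n_u\times n_v$ matrix $T_e$. Its value is
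$$\operatorname{val}=\sum_{(i_v)}\ \prod_{e=(u,v)}T_e(i_u,i_v),\qquad 1\le i_v\le n_v.$$
A weight vector $w$ at a vertex is a loop carrying $\operatorname{Diag}w$. An edge carrying a product of matrices may be subdivided into a path. A *bridge* is an edge whose removal disconnects the graph.

We need the following case of Theorem 9 of Mingo and Speicher (2012). Take a connected graph with at least one bridge, and contract its two-edge-connected components to obtain a tree. If every leaf of that tree is a single vertex of dimension one, then $|\operatorname{val}|\le\prod_e\|T_e\|$.

**Lemma A.1 (Trace inequality).** A connected graph of matrices with at least one edge and no bridge satisfies
$$|\operatorname{val}|\le\sum_{i\ge1}\prod_es_i(T_e).$$

For a cycle this is the classical trace inequality of von Neumann and Fan.

*Proof.* First suppose that one edge $e$ carries a matrix $uv^\top$ with unit vectors $u,v$. Replace $e$ by two pendant edges carrying $u$ and $v$, ending at two new vertices of dimension one. The value is unchanged and the graph stays connected. The new vertices are the only leaves of the component tree, because the edge cutting off any other leaf would be a bridge of the original graph. Hence $|\operatorname{val}|\le\prod_{e'\ne e}\|T_{e'}\|$.

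In general, the singular value decomposition gives
$$T_e=\int_0^\infty T_e(t)\,dt,\qquad T_e(t)=\sum_{i:\,s_i(T_e)>t}u_{e,i}v_{e,i}^\top,\qquad \|T_e(t)\|\le1.$$
Put $T_e(t_e)$ on each edge $e$, and expand an edge of least rank into its rank-one terms. By the first step, the absolute value of the resulting graph is at most
$$\min_e\operatorname{rank}T_e(t_e)=\sum_i\prod_e\mathbf 1\{s_i(T_e)>t_e\}.$$
The value is multilinear in the edge matrices, so integrating over all $t_e$ proves the lemma. ∎

## B Derivation of the third-order formulas

*Proof of Lemma 2.3.* Put $\Xi_j=(B_j\xi)^{\odot2}-\nu_j$. By (1),
$$U_{k,1}=P_k\xi,\qquad V_{k,1}=B_k\xi,\qquad U_{k,2}=J_kU_{k-1,2}+T_{kk}\Xi_k=\sum_{j\le k}T_{kj}\Xi_j.$$
Wick's formula gives $\mathbb E\,\Xi_j\Xi_k^\top=2N_{jk}^{\odot2}$. Hence $\mathbb EU_{k-1,2}\Xi_k^\top=\Omega_k$, and the recursion for $Q_k$ follows.

Dropping the index $k$ from $w$ and $V$, equation (1) also gives
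$$\begin{aligned}
G_{k,3}&=J_kU_{k-1,3}+2w_2\odot V_1\odot V_2+w_3\odot V_1^{\odot3},\\
G_{k,4}&=J_kU_{k-1,4}+w_2\odot(2V_1\odot V_3+V_2^{\odot2})+3w_3\odot V_1^{\odot2}\odot V_2+w_4\odot V_1^{\odot4}.
\end{aligned}$$
The recursion for $R_k$ follows from $V_2=\sum_{j<k}A_kT_{k-1,j}\Xi_j$ and the Wick identities
$$\mathbb E[V_{1,a}\,\Xi_{j,b}\,\xi^\top]=2N_{kj}(a,b)B_j(b,\cdot),\qquad \mathbb E[V_{1,a}^3\,\xi^\top]=3\nu_{k,a}B_k(a,\cdot).$$

In $y_k$, the terms with odd $j$ vanish, and $\mathbb EG_{k,2}=w_2\odot\nu_k$. To evaluate $\mathbb EG_{k,4}$, use
$$\mathbb E[V_1\odot V_3]=\operatorname{diag}(A_kR_{k-1}B_k^\top),\qquad \mathbb EV_2^{\odot2}=\operatorname{diag}(A_kQ_{k-1}A_k^\top),$$
$$\mathbb E[V_1^{\odot2}\odot V_2]=\operatorname{diag}(A_k\Omega_k),\qquad \mathbb EV_1^{\odot4}=3\nu_k^{\odot2}.\qquad∎$$

## C Theoretical guarantees

If $A_k\neq0$, replace $\sigma_k(t)$ by $\sigma_k(\|A_k\|t)$ and divide $A_k$ and $b_k$ by $\|A_k\|$. If $A_k=0$, absorb the activation into $c_k$. Neither step changes $g_k$ or any of the approximations. In the proofs of Theorems 4.3, 4.5 and 4.6 we may therefore assume
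$$\|A_k\|\le1,\qquad |\sigma_k^{(r)}|\le\eta_k\quad(2\le r\le p).$$
Write $\phi_k=g_\ell\circ\cdots\circ g_{k+1}$, with $\phi_\ell$ the identity. Each $\phi_k$ is $K$-Lipschitz.

### C.1 Single-layer error: proof of Theorem 4.2

Let $F=g(Z)$ and take $G$ independent of $Z$. Set
$$F_t=\mathbb EF+\sqrt t\,(F-\mathbb EF)+\sqrt{1-t}\,(G-\mathbb EF),\qquad \Gamma(z)=\int_0^1\mathbb E\big[Dg(z)\,\Sigma\,Dg(z^\rho)^\top\big]d\rho.$$
By (3),
$$\operatorname{Cov}F=\mathbb E\Gamma(Z).\tag{4}$$
For $0<t<1$,
$$\frac d{dt}\mathbb EH(F_t)=\frac{\mathbb E\langle\nabla H(F_t),F-\mathbb EF\rangle}{2\sqrt t}-\frac{\mathbb E\langle\nabla H(F_t),G-\mathbb EF\rangle}{2\sqrt{1-t}}.$$
Apply (3) to the first term, conditionally on $G$, and Gaussian integration by parts in $G$ to the second. This gives
$$\frac d{dt}\mathbb EH(F_t)=\frac12\sum_{i,j}\mathbb E\big[\partial_{ij}H(F_t)\,\big(\Gamma_{ij}(Z)-\mathbb E\Gamma_{ij}(Z)\big)\big].$$
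Given $G$, each summand is again a covariance. A second use of (3) gives
$$\frac d{dt}\mathbb EH(F_t)=\frac{\sqrt t}2\int_0^1\sum_{i,j,l}\mathbb E\Big[\partial_{ijl}H(F_t)\,\big(Dg(Z)\,\Sigma\,\nabla\Gamma_{ij}(Z^{\rho'})\big)_l\Big]d\rho'.\tag{5}$$

The Hessian of the $i$th component of $g$ is $\omega_i(z)a_ia_i^\top$, where $\omega_i(z)=\sigma''(a_i^\top z+b_i)$. Thus
$$\nabla\Gamma_{ij}(z)=\int_0^1\mathbb E\Big[\omega_i(z)\,\big(Dg(z^\rho)\Sigma a_i\big)_j\,a_i+\rho\,\omega_j(z^\rho)\,\big(Dg(z)\Sigma a_j\big)_i\,a_j\Big]d\rho.$$
Insert this in (5). Since $D^3H$ is symmetric, each of the two terms becomes a sum of the form in the theorem. Their total weight is
$$\int_0^1\frac{\sqrt t}2\,dt\int_0^1(1+\rho)\,d\rho=\frac12.\qquad∎$$

### C.2 Layerwise recursion: proof of Theorem 4.3

Let $\Sigma_k=\operatorname{Cov}Y_k$. By (4), $\Sigma_k$ is an average of matrices $J\Sigma_{k-1}J'^\top$ with $\|J\|,\|J'\|\le L_k$. Both $(\sum_{i\le q}s_i(\cdot)^2)^{1/2}$ and $(\sum_is_i(\cdot)^4)^{1/4}$ are unitarily invariant norms, so each grows by a factor of at most $L_k^2$ at layer $k$. Therefore
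$$\mathcal E_q(\Sigma_k)\le K^4\mathcal E_q(\Sigma).\tag{6}$$

Let $h$ be a test function for $d_3$, and put $H_k=h\circ\phi_k$. Then
$$\mathbb Eh(Y_{\rm true})-\mathbb Eh(Y_{\rm ana})=\sum_{k=1}^\ell\big[\mathbb EH_k(g_k(Y_{k-1}))-\mathbb EH_k(Y_k)\big].$$
Fix $k$ and write $S=\Sigma_{k-1}$ and $\phi=\phi_k$. By Theorem 4.2, inequality (6) and $\sum_k\eta_k\le K$, it suffices to prove
$$\Big|\sum_iw_i\,D^3(h\circ\phi)(y)[x_1,x_2,x_3]\Big|\lesssim\mathcal E_q(S),\tag{7}$$
where $\|w\|_\infty\le1$, $\|J\|,\|J'\|\le K$, and
$$x_1=e_i,\qquad x_2=JSA_k^\top e_i,\qquad x_3=J'SA_k^\top e_i.$$
By the chain rule, $D^3(h\circ\phi)[x_1,x_2,x_3]$ equals
$$\underbrace{D^3h[D\phi\,x_1,D\phi\,x_2,D\phi\,x_3]}_{\rm(I)}+\underbrace{\sum_{\rm cyc}D^2h\big[D^2\phi[x_1,x_2],D\phi\,x_3\big]}_{\rm(II)}+\underbrace{Dh\big[D^3\phi[x_1,x_2,x_3]\big]}_{\rm(III)}.$$
Applying the chain rule through the layers of $\phi$ gives
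$$\begin{aligned}
D^2\phi[x_1,x_2]={}&\sum_{j>k}\Lambda(v_j\odot\Lambda x_1\odot\Lambda x_2),\\
D^3\phi[x_1,x_2,x_3]={}&\sum_{j>k}\Lambda(v_j'\odot\Lambda x_1\odot\Lambda x_2\odot\Lambda x_3)\\
&+\sum_{j>j'>k}\ \sum_{\rm cyc}\Lambda\big(v_j\odot\Lambda x_3\odot\Lambda(v_{j'}\odot\Lambda x_1\odot\Lambda x_2)\big).
\end{aligned}$$
The vectors $v_j,v_j'$ consist of values of $\sigma_j'',\sigma_j'''$, so their entries are bounded by $\eta_j$. Each occurrence of $\Lambda$ is a product of consecutive layer Jacobians, possibly multiplied by one matrix $A_j$. It has norm at most $K$ and does not depend on $i$.

*Term (I).* Since $\|D\phi\,e_i\|\le K$, Cauchy–Schwarz bounds its contribution to (7) by
$$K\,\|D\phi\,JSA_k^\top\|_F\,\|D\phi\,J'SA_k^\top\|_F.$$
Both matrices have rank at most $q$, and their $i$th singular values are at most $K^2s_i(S)$. The contribution is thus $\lesssim\sum_{i\le q}s_i(S)^2$.

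*Term (II).* For each $j$ and each cyclic order, the sum over $i$ is the value of a graph in which two vertices are joined by three paths. These vertices are the neuron indices of layers $k$ and $j$. The graph has no bridge. Two edges carry $S$, and one carries $D^2h$, which has rank at most $q$ and norm at most one. Lemma A.1 gives a bound $\lesssim\eta_j\sum_{i\le q}s_i(S)^2$.

*Term (III).* Up to subdivision and loops, the graph is either a triple edge or a triangle with one doubled side. Neither has a bridge. Two edges carry $S$, and one loop carries $\operatorname{Diag}(\Lambda^\top\nabla h)$, whose Frobenius norm is at most $K$. Lemma A.1 and Cauchy–Schwarz give bounds $\lesssim\eta_j\|S^2\|_F$ and $\lesssim\eta_j\eta_{j'}\|S^2\|_F$, respectively.

Summing over $j$ and $j'$ proves (7). ∎

### C.3 Lower bound: proof of Theorem 4.4

A rotation and a shift can be absorbed into the first layer. We may therefore assume that the $X_i\sim\mathcal N(0,s_i)$ are independent. Let $F_i=X_i-\cos X_i+e^{-s_i/2}$, which is zero when $s_i=0$. Since $s_1^2\le\kappa_0$, the estimates (2) apply uniformly in $i$ for small $\kappa_0$. We build one network for each term of $\mathcal E_q$ and use the one corresponding to the larger term.

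*The term $\|\Sigma^2\|_F$.* Assume $\Sigma\ne0$, and let $u$ be the unit vector with $u_i=s_i^2/\|\Sigma^2\|_F$. Use three layers, computing in turn $F$, $\sin F$ and $(u^\top\sin F)e_1$. This network is $(p,2)$-regular.

Moment matching replaces $F$ by a centered Gaussian, so $\mathbb EY_{\rm ana}=0$. By (2), $\mathbb E\,u^\top\sin F\le-\frac14\|\Sigma^2\|_F$. The test function $h(y)=y_1$ gives $d_p\ge\frac14\|\Sigma^2\|_F$.

*The term $\tau=\sum_{i\le q}s_i^2$.* Use the single layer $F=(F_1,\dots,F_q)$. Let $S_r(y)=\sum_{i\le q}y_i^r$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, and set
$$h=\chi(S_4)\sin S_3.$$
On $\{S_4\le1\}$ we have $|y_i|\le1$, $\|\nabla S_3\|\le3$ and $\|\nabla S_4\|\le4$. The higher derivatives of $S_3$ and $S_4$ are diagonal forms with bounded entries there, and the norm of such a form is its largest absolute entry. Hence the derivatives of $h$ of orders $1,\dots,p$ are bounded in terms of $p$ alone.

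The function $h$ is odd, so $\mathbb Eh(Y_{\rm ana})=0$. Moreover,
$$|h-S_3|\le S_3^2+2|S_3|S_4.$$
By (2) and independence, with an absolute constant $C$,
$$\mathbb ES_3(F)\ge2\tau,\qquad \mathbb ES_3(F)^2\le C\Big(\tau^2+\sum_{i\le q}s_i^3\Big)\le 2C\tau^{3/2},\qquad \mathbb ES_4(F)^2\le C\tau^2.$$
Thus $\mathbb Eh(F)\ge2\tau-O(\tau^{3/2})\ge\tau$ for small $\kappa_0$. Normalizing $h$ completes the proof. ∎

### C.4 Centering removes bridges

From here on, the network is $(2m,K)$-regular and $\|\Sigma\|\le1$. Write $J_{k:i}=J_k\cdots J_{i+1}$, with $J_{k:k}=I$, so that $\|J_{k:i}\|\le K$.

Consider rooted ordered trees in which every internal vertex has at least two children. Give each vertex $v$ a layer $k(v)$. Leaves have layer $0$, and layers increase strictly towards the root. Put $Z_v=X-\mu$ at a leaf. At a vertex with children $u_1,\dots,u_r$, put
$$Z_v=(I-\mathbb E)\Big[w_{k(v),r}\odot\bigodot_{a=1}^rA_{k(v)}J_{k(v)-1:k(u_a)}Z_{u_a}\Big].$$
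Induction on $k$ in (1) shows that
$$U_{k,j}=\sum J_{k:k({\rm root})}Z_{\rm root},\tag{8}$$
where the sum is over such trees with $j$ leaves and layers at most $k$.

Given several trees and a pairing of all their leaves, call a vertex *closed* if the leaves below it are paired among themselves. A leaf is never closed.

**Lemma C.1.** Take one coordinate of $Z_{\rm root}$ from each of several trees. The expectation of their product is obtained by omitting all centerings, applying Wick's formula, and keeping only the pairings with no closed vertex.

*Proof.* Expand every $I-\mathbb E$, and let $\mathcal S$ be the set of vertices at which $\mathbb E$ is chosen. Group the leaves by their nearest ancestor in $\mathcal S$, with one more group for those that have none. For fixed neuron indices, the expectation factors over these groups. By Wick's formula, it is the sum over pairings that respect the groups. These are exactly the pairings for which every vertex of $\mathcal S$ is closed.

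A given pairing therefore has total coefficient $\sum(-1)^{|\mathcal S|}$, summed over all subsets $\mathcal S$ of its closed vertices. This is $1$ if it has no closed vertex and $0$ otherwise. ∎

**Lemma C.2.** Let $1\le j,j'<2m$ and let $B$ be a matrix. If $j+j'$ is odd, then $\mathbb E\,U_{k,j}^\top BU_{k,j'}=0$. Otherwise,
$$|\mathbb E\,U_{k,j}^\top BU_{k,j'}|\lesssim\sum_is_i(B)\,s_i^{(j+j')/2}.$$

*Proof.* The first claim follows from parity. For the second, insert (8) and apply Lemma C.1. Each term is the value of a graph consisting of:

- two trees, whose edges carry matrices of norm at most $K$;
- an edge between their roots $o,o'$, carrying $J_{k:k(o)}^\top BJ_{k:k(o')}$;
- a loop of norm at most $\eta_{k(v)}$ at each internal vertex $v$;
- $(j+j')/2$ pairing edges, each carrying $\Sigma$.

The edges of the first two kinds form a spanning tree, so only they can be bridges. The edge above a vertex, or the root edge in the case of a root, is a bridge exactly when that vertex is closed. Hence the graph has no bridge.

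By Lemma A.1, its absolute value is
$$\lesssim\prod_{v\ \rm internal}\eta_{k(v)}\ \sum_is_i(B)s_i^{(j+j')/2}.$$
The sum over layers contributes at most a factor $K$ per internal vertex. The number of tree shapes and pairings depends only on $m$. ∎

We record two consequences. First, take $B=A_k^\top(\operatorname{Diag}\beta)A_k$ at layer $k-1$. Hölder's inequality and duality in $\beta$ give, for $1\le\pi\le4m$,
$$\sum_a\big(\mathbb EV_{k,j,a}^2\big)^\pi\lesssim\sum_is_i^{j\pi}.\tag{9}$$
Second, take $B=I_q$ at the last layer. With hypercontractivity, for each fixed $\pi<\infty$,
$$\|U_{\ell,j}\|_{L^\pi}\lesssim_qs_1^{j/2}.\tag{10}$$

### C.5 Every order: proof of Theorem 4.6

Put $\delta=\|\Sigma^m\|_F$, and note that $s_1^m\le\delta$.

**Part 1.** Let $\Delta_k=g_k(\widehat Y_{k-1})-\widehat Y_k$, and recall that $\widehat Y_k=\sum_{j=0}^{2m-1}G_{k,j}$. Fix a coordinate $a$ and write
$$z=(A_ky_{k-1}+b_k)_a,\qquad v_j=V_{k,j,a},\qquad v=\sum_jv_j,\qquad \varrho=\max_j|v_j|^{1/j}.$$
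By (1),
$$\Delta_{k,a}=\big[\sigma_k(z+v)-\sigma_k(z)-\sigma_k'(z)v\big]-\sum_{r=2}^{2m-1}\frac{\sigma_k^{(r)}(z)}{r!}\sum_{j_1+\dots+j_r<2m}v_{j_1}\cdots v_{j_r}.$$

If $\varrho\le1$, then $|v|\lesssim\varrho$. Expand the bracket through degree $2m-1$ in $v$. What remains is the Taylor remainder and finitely many monomials with $j_1+\dots+j_r\ge2m$. Each is $\lesssim\eta_k\varrho^{2m}$ in absolute value.

If $\varrho>1$, the bracket is bounded by $\eta_kv^2/2\lesssim\eta_k\varrho^{4m}$, and the subtracted sum is also $\lesssim\eta_k\varrho^{4m}$.

In both cases,
$$\Delta_{k,a}^2\lesssim\eta_k^2\sum_j\big(|v_j|^{4m/j}+|v_j|^{8m/j}\big).$$
Take expectations, apply hypercontractivity, and sum over $a$ using (9) with $\pi=2m/j$ and $\pi=4m/j$. This gives
$$\mathbb E\|\Delta_k\|^2\lesssim\eta_k^2\sum_i(s_i^{2m}+s_i^{4m})\lesssim\eta_k^2\delta^2.$$
Since $\widehat Y_0=X$,
$$Y_{\rm true}-\widehat Y_\ell=\sum_k\big[\phi_k(g_k(\widehat Y_{k-1}))-\phi_k(\widehat Y_k)\big].$$
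The $L^2$ norm of this sum is at most $K\sum_k\|\Delta_k\|_{L^2}\lesssim\delta$.

**Part 2.** The bound on the mean follows from Part 1, because $\mathbb E\widehat Y_\ell=y_\ell$. With $\Delta=Y_{\rm true}-\widehat Y_\ell$,
$$\operatorname{Cov}Y_{\rm true}-\operatorname{Cov}\widehat Y_\ell=\operatorname{Cov}(Y_{\rm true},\Delta)+\operatorname{Cov}(\Delta,\widehat Y_\ell).$$
For any square-integrable $Z$, Cauchy–Schwarz applied to each column gives
$$\|\operatorname{Cov}(Z,\Delta)\|_F^2\le\|\operatorname{Cov}Z\|\;\mathbb E\|\Delta\|^2.$$
We have $\|\operatorname{Cov}Y_{\rm true}\|\le K^2$ by (3), and $\|\operatorname{Cov}\widehat Y_\ell\|\lesssim1$ by Lemma C.2 with $B$ of rank one. So the two covariances differ by $\lesssim\delta$ in Frobenius norm.

Finally, by parity,
$$\operatorname{Cov}\widehat Y_\ell-M_2=\sum_{j+j'\ge2m}\mathbb EU_{\ell,j}U_{\ell,j'}^\top.$$
Lemma C.2, applied to all $B$ with $\|B\|_F\le1$, shows that each summand has Frobenius norm $\lesssim\delta$.

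**Part 3.** Let $U=\widehat Y_\ell-y_\ell$. The tensor $\mathbb EU^{\otimes r}-M_r$ consists of the terms with $j_1+\dots+j_r\ge2m-1$. Those with equality vanish by parity. The others are $\lesssim_qs_1^m$ by (10) and Hölder's inequality. Thus $\Psi(U)\lesssim_q\delta$.

Tchakaloff's theorem (Bayer and Teichmann, 2006) states that a law on $\mathbb R^q$ with finite moments through degree $2m$ shares those moments with a law having at most $\binom{q+2m}q$ atoms. Hence the fitted law satisfies $\Psi(W)\le\Psi(U)+\delta\lesssim_q\delta$.

It follows that the moments of $U$ and $W$ through degree $2m-1$ differ by $\lesssim_q\delta$. Since $M_{2m}=0$, we also have $\mathbb E\|U\|^{2m}+\mathbb E\|W\|^{2m}\lesssim_q\delta$. Expanding a test function about $y_\ell$ through degree $2m-1$ gives $d_{2m}(\widehat Y_\ell,Y_{[m]})\lesssim_q\delta$. Part 1 and the triangle inequality finish the argument.

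**Cost.** Proceed through the layers in order. Once $y_0,\dots,y_{k-1}$ are known, so are all matrices and weights in the trees with layers at most $k$. Forming these matrices takes $O(\ell^2n^3)$ operations in total.

By Lemma C.1, applied to the subtrees of the root, the vector $\mathbb EG_{k,j}$ for $j\ge2$ is a sum of graph values with the root index left free. An entry of $M_r$ is a sum of graph values in which $r$ roots are attached to one extra vertex of dimension one. Apart from vertex weights, each graph is a tree with at most $m-1$ additional edges. Each has at most $2m-3$ internal vertices carrying a layer, so there are $O_{m,q}(\ell^{2m-3})$ graphs in all.

We claim that a connected graph with $c$ edges outside a spanning tree has treewidth at most $\lceil c/2\rceil+1$. Argue by induction on $c$. Discard loops and merge parallel edges. Treewidth is the maximum over blocks, and the claim is clear for a block that is an edge or a cycle. Any other block has a vertex of degree at least three. Deleting it leaves the block connected, lowers $c$ by at least two, and lowers the treewidth by at most one. This proves the claim.

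A graph of bounded size and treewidth $t$ is evaluated in $O(n^{t+1})$ operations by summing out its indices one at a time, and any prescribed index can be left until last. With $c\le m-1$, we get $t+1\le\lfloor m/2\rfloor+2$. ∎

### C.6 Third order in $d_4$: proof of Theorem 4.5

Lemma 2.3 uses one factorization of $\Sigma$ and $O(\ell^2)$ matrix products. Writing $Y_{\rm third}$ in at most $3q$ Gaussian coordinates takes $O_q(\ell n^2)$ further operations. This proves the cost bound.

Take $m=3$ and $\epsilon=\sqrt{s_1}$, and drop the index $\ell$. By Theorem 4.6(1), it suffices to show that $d_4(\widehat Y,Y_{\rm third})\lesssim_q\epsilon^6$. Put $W_2=W^\circ+\gamma$ and $W_3=R\xi$. Then
$$\widehat Y=y+U_1+V,\qquad V=U_2+U_3+U_4+U_5,$$
$$Y_{\rm third}=y+U_1+V',\qquad V'=W_2+W_3.$$
We have $\operatorname{Cov}W_2=\operatorname{Cov}U_2$, and $W_3$ is the $L^2$ projection of $U_3$ onto linear functions of $\xi$. By (10) and hypercontractivity, both $U_j$ and $W_j$ are $\lesssim_q\epsilon^j$ in each fixed $L^\pi$. Both are centered, and both are multiplied by $(-1)^j$ under $(\xi,\gamma)\mapsto(-\xi,\gamma)$.

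Let $h$ be a test function for $d_4$. Expanding about the random point $y+U_1$ gives
$$\mathbb Eh(\widehat Y)-\mathbb Eh(Y_{\rm third})=\mathbb E\,Dh(y+U_1)[V-V']+\tfrac12\mathbb E\,D^2h(y+U_1)[V^{\otimes2}-V'^{\otimes2}]+O(\epsilon^6).$$

We use the following observation. Let $r+2\le j\le6$. Suppose a random $r$-tensor $Z$ has $L^2$ norm $\lesssim_q\epsilon^j$ and is orthogonal to all polynomials in $U_1$ of degree less than $6-j$. Then
$$|\mathbb E\,D^rh(y+U_1)[Z]|\lesssim_q\epsilon^6.\tag{11}$$
Indeed, we may subtract from $D^rh(y+U_1)$ its Taylor polynomial of degree $5-j$ about $y$, which is zero if $j=6$. The remainder is $O(\|U_1\|^{6-j})$, because $r+6-j\le4$.

*First-order term.* The piece $U_2-W_2$ contributes zero: its conditional mean given $\Pi\xi$ vanishes, and $U_1$ is a function of $\Pi\xi$. The other pieces satisfy (11) with $r=1$.

- $U_3-W_3$ is odd and orthogonal to $\xi$, hence orthogonal to polynomials of degree at most two. Take $j=3$.
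- $U_4$ is even and centered, hence orthogonal to affine functions. Take $j=4$.
- $U_5$ is centered. Take $j=5$.

*Second-order term.* Here we apply (11) with $r=2$.

- $U_2^{\otimes2}-W_2^{\otimes2}$ is even and centered. Take $j=4$.
- The products of $U_2$ with $U_3$, and of $W_2$ with $W_3$, are odd and hence centered. Take $j=5$.
- Every remaining product is $\lesssim_q\epsilon^6$ in $L^2$. Take $j=6$.

Thus $d_4(\widehat Y,Y_{\rm third})\lesssim_q\epsilon^6\le\|\Sigma^3\|_F$. ∎
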